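# A Square-Root Lower Bound for the Uniform Stability of Metric Projections onto Bounded Infinite Dimensional Bodies

Claude

*Autonomous unpublished manuscript*

Let $C_0$ be a bounded set in an infinite dimensional Hilbert space, defined by linear inequalities which have bounded normals and satisfy the strong Slater condition. Errors of size $\epsilon$ in the right-hand sides move the projection of a point $f$ onto $C_0$ by $O(\sqrt\epsilon)$. We show that for no such system can this be improved to $o(\sqrt\epsilon)$ locally uniformly in $f$. With a natural normalization we find the least possible constant for $f$ in bounded sets; it is attained by the ball. For perturbations in the Hausdorff distance we show more: in dimension at least two, every bounded closed convex set with more than one point admits a single $f$ at which the exponent $\frac12$ cannot be improved.

## 1. Introduction

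Let $X$ be a real Hilbert space with closed unit ball $B$, and let $P_C$ denote the metric projection onto a closed convex set $C$. Daniel [5] proved that $P_Cf$ is Hölder continuous with exponent $\frac12$ as a function of $C$, and gave a planar example in which this exponent is attained. He then considered sets

$$C_0=\{x \mid \langle l(t),x\rangle\le a(t)\text{ for all }t\text{ in }T\} \tag{1.1}$$

and asked when errors of order $\epsilon$ in the data move the projection by only $O(\epsilon)$. He obtained such an estimate for finite $T$ and left infinite $T$ open. A bounded set in an infinite dimensional space always needs infinitely many inequalities, and this is the case we study.

Our general hypotheses on the system are

$$C_0\text{ is bounded},\qquad \sup_t\|l(t)\|<\infty,\qquad \inf_t\,\bigl(a(t)-\langle l(t),\hat x\rangle\bigr)>0\ \text{ for some }\hat x. \tag{1.2}$$

The last is the strong Slater condition; it says just that all small perturbations of $a$ leave the system solvable. An *$\epsilon$-perturbation* $C_\epsilon$ is obtained by replacing $a$ with a function $a_\epsilon$ satisfying $\sup_t|a_\epsilon(t)-a(t)|\le\epsilon$. For $U\subset X$ we put

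$$\Omega(U,\epsilon)=\sup\{\|P_{C_\epsilon}f-P_{C_0}f\| \mid f\in U,\ C_\epsilon\text{ an }\epsilon\text{-perturbation}\}. \tag{1.3}$$

Lower bounds for $\Omega$ remain true, of course, if the $l(t)$ may be perturbed as well.

There are reasons to expect that some bounded systems behave well. For finite $T$ one has $\Omega(U,\epsilon)=O(\epsilon)$ on bounded sets $U$ [14]. The same holds for the unbounded set in $l^2$ given by $-1\le x_j\le1$ for all $j$: when $\epsilon\le\frac12$, at most $4\|f\|^2$ coordinates of the projection change, each by at most $\epsilon$. In the plane, as we show at the end of the paper, there are for each $\alpha<1$ bounded sets with infinitely many edges and $\Omega(X,\epsilon)=O(\epsilon^\alpha)$. One might therefore hope to do better than $\sqrt\epsilon$ in Hilbert space with a body having large flat faces and well separated normals.

We show in Section 3 that this is impossible. If $X$ is infinite dimensional and Eq. (1.2) holds, there is a point every neighborhood $U$ of which satisfies $\limsup_{\epsilon\to0}\Omega(U,\epsilon)/\sqrt\epsilon>0$. If moreover $a\equiv1$ and $\|l(t)\|\le1$, then

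$$\sup_{U\text{ bounded}}\ \limsup_{\epsilon\to0}\ \Omega(U,\epsilon)/\sqrt\epsilon\ \ge\ 2,$$

with equality for the unit ball. It also follows that polytopes lying between two fixed concentric balls cannot satisfy an estimate of exponent greater than $\frac12$, uniform for bounded $f$, with constants independent of the dimension.

In these results the badly behaved $f$ may depend on $\epsilon$. We do not decide whether one fixed $f$ always serves. For perturbations in the Hausdorff distance it does, as we prove in Section 2.

The square-root upper estimate has been extended by Attouch and Wets [1] and by Penot [11], and the Lipschitz estimate for finite systems by Yen [14] and by Bednarczuk and Rutkowski [2]. For semi-infinite programs, conditions for Lipschitz or Hölder behavior of the solution appear in [3, 8, 12]. For infinite systems in Banach spaces, Lipschitz behavior of the feasible set is characterized in [4]. The lower bounds for projections known to us come from particular examples, as in [5]; those below hold for every set and every description in the stated classes. A qualitative forerunner is the theorem of Lindenstrauss and Phelps [9] that a bounded convex body in an infinite dimensional reflexive space has uncountably many extreme points.

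## 2. The Exponent in the Dependence on Distance

Let $C$ and $D$ be closed convex sets at Hausdorff distance at most $\epsilon$, and let $x=P_Cf$, $y=P_Df$. Then $\langle f-x,y-x\rangle\le\epsilon\|f-x\|$, and likewise with $x$ and $y$ interchanged. Adding the two inequalities, as in [5], gives

$$\|x-y\|^2\le\epsilon\,(\|f-x\|+\|f-y\|). \tag{2.1}$$

For fixed $C$, let $\omega(f,\epsilon)$ be the supremum of $\|P_Df-P_Cf\|$ over all such $D$. We locate a point at which the order in Eq. (2.1) is attained by means of nested balls. The same idea is familiar from the construction of exceptional points for Lebesgue's density theorem; see [13] for that subject.

**THEOREM 2.2.** *Let $\dim X\ge2$, and let $C$ be a bounded closed convex set with more than one point. Then there is an $f$ in $X$ with $\limsup_{\epsilon\to0}\omega(f,\epsilon)/\sqrt\epsilon>0$.*

*Proof.* Write $P=P_C$. Recall that $P$ and $I-P$ are nonexpansive, and that $P$ is the gradient of the convex function $\Phi(f)=\frac12\|f\|^2-\frac12\|f-Pf\|^2$. Put

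$$E(f,h)=\Phi(f+h)-\Phi(f)-\langle Pf,h\rangle=\int_0^1\langle P(f+\theta h)-Pf,h\rangle\,d\theta,$$

$$\Lambda(f,s)=2s^{-2}\sup_{\|h\|\le s}E(f,h).$$

Then $0\le\Lambda\le1$, and $\Lambda$ is continuous in $f$. We first claim that, given $f$, $s$ and $\delta>0$,

$$|\Lambda(f',s/n)-\Lambda(f,s)|<\delta\quad\text{for some integer }n\ge2\text{ and some }f'\in f+sB. \tag{2.3}$$

Let $\lambda=\Lambda(f,s)$, and let $\lambda_n$ be the supremum of $\Lambda(\cdot,s/n)$ on $f+sB$. For $\|h\|\le s$, the numbers $E_i=E(f,ih/n)$ satisfy

$$E_0=0,\qquad E_1\le\tfrac12\lambda_n(s/n)^2,\qquad E_{i+1}-2E_i+E_{i-1}\le\lambda_n(s/n)^2\quad(0<i<n).$$

Hence $E_n\le\frac12\lambda_ns^2$, so that $\lambda_n\ge\lambda$ for every $n$.

In the other direction, consider $u(h)=E(f,h)-\frac12(\lambda+\frac12\delta)\|h\|^2$ on $sB$. This function is Lipschitz, vanishes at $0$, and is at most $-\delta s^2/4$ on the boundary. It therefore has a maximizing sequence $h_j$ which stays at distance at least $s/n$ from the boundary, for some $n\ge2$. Since $\nabla u$ is Lipschitz, $\nabla u(h_j)\to0$. The identity

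$$E(f+h_j,h)=u(h_j+h)-u(h_j)-\langle\nabla u(h_j),h\rangle+\tfrac12(\lambda+\tfrac12\delta)\|h\|^2$$

now gives $\Lambda(f+h_j,s/n)<\lambda+\delta$ for large $j$. As $f+sB$ is connected, Eq. (2.3) follows.

Next fix $s_0>2\operatorname{diam}C$, so that $\Lambda(\cdot,s_0)<1$. Consider the connected set $W=\{f\mid\|f\|>2s_0+\sup_{x\in C}\|x\|\}$. If $\Lambda(\cdot,s_0)$ vanished on $W$, then $P$ would have a constant value $x$ there. Every direction would be normal to $C$ at $x$, and $C$ would be a point. Thus $0<\Lambda(f_0,s_0)<1$ for some $f_0$ in $W$. Applying Eq. (2.3) repeatedly, with values of $\delta$ having a small sum, we obtain $s_i\to0$, points $f_i\to f\notin C$, and $\lambda_*>0$ such that

$$\|f-f_i\|\le2s_i,\qquad\lambda_*\le\Lambda(f_i,s_i)\le1-\lambda_*. \tag{2.4}$$

Suppose that $\omega(f,\epsilon)=o(\sqrt\epsilon)$. Put $x=Pf$, $v=f-x\ne0$, $Y(h)=P(f+h)-x$ and $Z(h)=h-Y(h)$. Thus $v+Z(h)$ is normal to $C$ at $x+Y(h)$. For $\|h\|,\|h'\|\le s$ with $s$ small, let

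$$v'=v+Z(h'),\qquad q=\langle v',Y(h')-Y(h)\rangle,\qquad y=x+Y(h)+qv'/\|v'\|^2.$$

We have $0\le q\le\langle Z(h')-Z(h),Y(h')-Y(h)\rangle\le4s^2$. The closed convex hull $D$ of $C$ and $y$ is therefore within $O(s^2)$ of $C$, and so $P_Df=x+o(s)$. By the choice of $q$, the vector $v'$ is normal to $D$ at $y$. Hence $\langle f-P_Df-v',\,P_Df-y\rangle\ge0$, which gives

$$\langle Y(h),Z(h')\rangle\ge-o(s^2)$$

uniformly in $h$ and $h'$. Since $Y(h)+Y(-h)=-Z(h)-Z(-h)$, it follows that $\|Y(h)+Y(-h)\|=o(s)$. Replacing $h$ by $-h$, we conclude that $|\langle Y(h),Z(h')\rangle|=o(s^2)$.

Take $s=3s_i$. For $\|h\|\le s_i$, the vectors $Y_i(h)=P(f_i+h)-Pf_i$ and $Z_i(h)=h-Y_i(h)$ are differences of values of $Y$ and $Z$ on $sB$. Thus $\langle Y_i(h),Z_i(h')\rangle=o(s_i^2)$ uniformly on $s_iB$. By the lower bound in Eq. (2.4), some $h_0$ in $s_iB$ has $\|Y_i(h_0)\|\ge\lambda_*s_i/3$. For $h=s_iY_i(h_0)/\|Y_i(h_0)\|$ we find

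$$E(f_i,h)=\int_0^1\langle\theta h-Z_i(\theta h),h\rangle\,d\theta=\tfrac12s_i^2-o(s_i^2),$$

contrary to the upper bound in Eq. (2.4). Q.E.D.

If a body is described by all of its supporting half-spaces, with unit normals, then each $D$ above comes from a perturbation of the right-hand sides. A sparser description permits fewer perturbations, and for polytopes it removes the instability altogether. Arbitrary descriptions thus need a different argument.

## 3. The Exponent in the Dependence on the Defining Parameters

We begin with normalized systems, for which

$$C_0=\{x\mid\langle l(t),x\rangle\le1\text{ for all }t\text{ in }T\},\qquad r_0B\subset C_0\subset r_1B,\qquad r_0>0. \tag{3.1}$$

Let $C_0^\circ$ be the polar of $C_0$, and define

$$p(x)=\sup_t\langle l(t),x\rangle,\qquad U_\mu=C_0+\mu C_0^\circ. \tag{3.2}$$

Then $p$ is the gauge of $C_0$, and $\|x\|/r_1\le p(x)\le\|x\|/r_0$. The sets $U_\mu$ are bounded neighborhoods of $C_0$, and every bounded set lies in one of them.

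For $0<\epsilon<\frac12$ and $\nu>0$, we call $(y,f)$ an *$(\epsilon,\nu)$-pair* if there are indices $t_1,\dots,t_k$ with

$$p(y)\le1+\epsilon,\qquad\langle l(t_i),y\rangle\ge1-\epsilon\ \ (1\le i\le k),\qquad f=y+\frac\nu k\sum_{i=1}^kl(t_i). \tag{3.3}$$

**LEMMA 3.4.** *If $(y,f)$ is an $(\epsilon,\nu)$-pair, then $y=P_{C_\epsilon}f$ for an $\epsilon$-perturbation which alters only inequalities having $\langle l(t),y\rangle>1-2\epsilon$. Moreover $f\in U_\mu$ whenever $\mu\ge\nu+\epsilon r_1^2$.*

*Proof.* With $\xi=\langle l(t),y\rangle$, put $a_\epsilon(t)=\max\{\xi,\min\{1,2-2\epsilon-\xi\}\}$. This lies within $\epsilon$ of $1$, equals $1$ when $\xi\le1-2\epsilon$, and equals $\xi$ when $\xi\ge1-\epsilon$. Thus $y$ lies in $C_\epsilon$ and the inequalities $t_i$ are active there, so that $f-y$ is normal to $C_\epsilon$ at $y$. The last assertion follows from $y\in C_0+\epsilon C_0$, $C_0\subset r_1^2C_0^\circ$ and $l(t)\in C_0^\circ$. Q.E.D.

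We shall find a point at which infinitely many constraints are almost active, and move from it against an average of their normals. The difficulty is that other constraints may block this move. To exclude that, we reach the point by a nearly optimal chain of short, almost orthogonal steps, stopping one step before the end. The last step supplies the almost active constraints, while any obstruction to the move would give a better chain. The use of iterated weakly null sequences is borrowed from the asymptotic theory of Banach spaces [7, 10].

*Until further notice $X$ is infinite dimensional.* A *$\tau$-step* is a weakly null sequence $(h_j)$ with $\limsup\|h_j\|\le\tau$. For a real function $u$ which is bounded on bounded sets, define

$$(S_\tau u)(x)=\sup\{\limsup_j u(x+h_j)\mid(h_j)\text{ a }\tau\text{-step}\}. \tag{3.5}$$

Then $S_\tau u$ is again bounded on bounded sets, $S_\tau u\ge u$, and $S_\tau u$ increases with $u$ and with $\tau$.

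**LEMMA 3.6.** *Given such functions $u_0,\dots,u_N$, an integer $n\ge0$, and $\eta>0$, there is an $x$ with*

$$u_0(x)\ge S_\tau^nu_0(0)-\eta,\qquad u_i(x)\le S_\tau^nu_i(0)+\eta\quad(1\le i\le N).$$

*Proof.* For $n=0$ take $x=0$. Otherwise apply the case $n-1$ to the functions $S_\tau u_i$, with $\eta/2$, to obtain $x'$. Choose a $\tau$-step with $\lim u_0(x'+h_j)>S_\tau u_0(x')-\eta/2$, and take $x=x'+h_j$ with $j$ large. Q.E.D.

Our constant will be

$$\kappa(r,\mu)=\begin{cases}2\mu r/(r^2+\mu),&0<\mu\le r^2/4,\\[2pt] 2\mu r/(r^4+4\mu r^2+\mu^2)^{1/2},&\mu>r^2/4.\end{cases} \tag{3.7}$$

It is continuous from the left in $\mu$.

**PROPOSITION 3.8.** *Let $X$ be infinite dimensional and let Eq. (3.1) hold. There is an $r$ in $[r_0,r_1]$, depending only on $C_0$, with the following property. For each $\mu>0$ and each $e$ in $X$ there are $(\epsilon_n,\nu_n)$-pairs $(y_n,f_n)$ such that $\epsilon_n\to0$, $\nu_n\to\mu$, $\langle e,y_n\rangle\to0$, and*

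$$\liminf_n\ \|y_n-P_{C_0}f_n\|/\sqrt{\epsilon_n}\ \ge\ \kappa(r,\mu).$$

*Proof.* (1) *The radius $r$.* For $\lambda>0$ let

$$g_\lambda(x)=p(x)-\tfrac12\lambda\|x\|^2,\qquad V(\tau,\lambda)=\sup_kS_\tau^kg_\lambda(0).$$

Since $g_\lambda(x)=g_1(\lambda x)/\lambda$, we have $V(\tau,\lambda)=V(\lambda\tau,1)/\lambda$. Clearly $V(\tau,1)\le\sup g_1\le1/(2r_0^2)$. Taking as steps an orthonormal sequence multiplied by $\sigma\le\tau$, we find by induction that

$$S_\tau^kg_1(x)\ge(\|x\|^2+k\sigma^2)^{1/2}/r_1-\tfrac12(\|x\|^2+k\sigma^2).$$

With $x=0$ and $k\sigma^2=r_1^{-2}$ this gives $V(\tau,1)\ge1/(2r_1^2)$. Hence, as $\tau\to0$, the number $V(\tau,1)$ decreases to $1/(2r^2)$ for some $r$ in $[r_0,r_1]$.

Replacing $l$ by $rl$ replaces $C_0$ by $C_0/r$ and changes this limit to $\frac12$. An $(\epsilon,\nu)$-pair for the new system, multiplied by $r$, is an $(\epsilon,r^2\nu)$-pair for the old one. Also $\kappa(r,\mu)=r\kappa(1,\mu/r^2)$. We may therefore assume that $r=1$, so that

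$$V(\tau,\lambda)\downarrow1/(2\lambda)\quad\text{as }\tau\to0. \tag{3.9}$$

We shall construct one pair for each small $\tau<\frac16$; the symbols $o$ and $O$ refer to $\tau\to0$. Write $S=S_\tau$, $g=g_1$ and $M=\sup_t\|l(t)\|$.

(2) *The base point.* The numbers $b_k=S^kg(0)$ increase from $b_0=0$ to $V(\tau,1)\ge\frac12$. Choose $k_0$ with $b_{k_0}\ge\frac12-\tau$, and put

$$\zeta=\tau^3/k_0,\qquad\eta=\tau\zeta,\qquad K=\lceil\mu M/\tau\rceil.$$

Let $m$ maximize $b_k-k\zeta$. Then $b_m\ge\frac12-2\tau>0$, so $m\ge1$. Moreover $b_{m-1+k}\le b_m+(k-1)\zeta$ for all $k\ge0$. Lemma 3.6, with $n=m-1$ and $u_0=Sg$, gives an $x$ satisfying

$$Sg(x)\ge b_m-\eta,\qquad S^kg(x)\le b_m+(k-1)\zeta+\eta\quad(0\le k\le K). \tag{3.10}$$

By including finitely many more functions in the lemma, we also arrange that $|\langle e,x\rangle|\le\eta$, and that $g_\lambda(x)\le V(\tau,\lambda)+\eta$ for the first $\lceil1/\tau\rceil$ numbers $\lambda$ in a fixed enumeration of the positive rationals.

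Since $Sg(x)\le g(x)+M\tau$, we have $g(x)\ge\frac12-o(1)$; in particular $x$ remains bounded as $\tau\to0$. Let $(\pi,\xi)$ be any limit point of $(p(x),\|x\|)$. Then $\pi\ge\frac12(1+\xi^2)$. By Eq. (3.9), also $\pi\le\frac12(\lambda\xi^2+1/\lambda)$ for every rational $\lambda>0$, whence $\pi\le\xi$. Together these force $\xi=1$. Since $b_m\to\frac12$, we obtain

$$\beta\equiv b_m+\tfrac12\|x\|^2\to1. \tag{3.11}$$

(3) *The almost active constraints.* By Eq. (3.10) there is a $\tau$-step with $\lim g(x+h_j)\ge b_m-2\eta$ and $\|h_j\|\to\sigma\le\tau$. Thus

$$\lim p(x+h_j)\ge\beta+\tfrac12\sigma^2-2\eta.$$

Choose $l_j$ among the $l(t)$ with $\langle l_j,x+h_j\rangle\ge p(x+h_j)-1/j$. After passing to a subsequence we may write $l_j=\bar l+w_j$, where $w_j\to0$ weakly and $\|w_j\|\to\rho\le M$. Then $\limsup\langle l_j,x+h_j\rangle\le\langle\bar l,x\rangle+\rho\sigma$. Put $H=\rho\sigma-\frac12\sigma^2$. Using Eq. (3.10) with $k=0$, we find

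$$\beta-H-2\eta\le\langle\bar l,x\rangle\le p(x)\le\beta-\zeta+\eta. \tag{3.12}$$

Consequently

$$\tfrac12\zeta\le H\le\min\{\tfrac12\rho^2,\rho\tau\}. \tag{3.13}$$

(4) *The pair.* Let $k=\lceil\mu\rho/\tau\rceil$, so that $1\le k\le K$, and let $s=\mu\rho/\sqrt k$. Define $\gamma$ and $\epsilon$ by

$$\begin{aligned}\gamma(1+\epsilon)&=\beta+\tfrac12s^2+(k-1)\zeta+3\eta,\\ \gamma(1-\epsilon)&=\beta-H-s^2/\mu-3\eta.\end{aligned} \tag{3.14}$$

Since $s^2\le\mu\rho\tau$, all terms on the right other than $\beta$ are $O(\tau)$. Hence $\gamma\to1$, and $\epsilon$ is positive and tends to zero. Put

$$f=(x+\mu\bar l)/\gamma,\qquad z_i=x-\frac\mu k(w_{j_1}+\dots+w_{j_i}),\qquad z=z_k,$$

where $z_0=x$ and the indices $j_1<\dots<j_k$ are to be chosen in succession. Note that $f$ does not depend on these indices.

The sequence $(-\mu w_j/k)$ is a $\tau$-step. Therefore every sufficiently large $j_i$ satisfies

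$$S^{k-i}g(z_i)\le S^{k-i+1}g(z_{i-1})+\eta/k,$$

and then $g(z)\le S^kg(x)+\eta$. By taking $j_i$ large we can also make $\|w_{j_i}\|$ as close as we please to $\rho$, and make $w_{j_i}$ as nearly orthogonal as we please to $x$, $\bar l$, $e$, $P_{C_0}f$ and the vectors already chosen. In this way we ensure that

$$\|z\|^2\le\|x\|^2+s^2+\eta,\qquad\langle l_{j_i},z\rangle\ge\langle\bar l,x\rangle-s^2/\mu-\eta\quad(1\le i\le k),$$

$$\|z-\gamma P_{C_0}f\|^2\ge s^2-\eta,\qquad|\langle e,z\rangle|\le2\eta. \tag{3.15}$$

By Eqs. (3.10), (3.12) and (3.14),

$$p(z)=g(z)+\tfrac12\|z\|^2\le\gamma(1+\epsilon),\qquad\langle l_{j_i},z\rangle\ge\gamma(1-\epsilon).$$

Also $\gamma f=z+(\mu/k)\sum_il_{j_i}$. With $y=z/\gamma$, it follows that $(y,f)$ is an $(\epsilon,\mu/\gamma)$-pair and that $\langle e,y\rangle\to0$.

(5) *The constant.* If $k=1$, then $s^2\ge\mu^2\zeta$ by Eq. (3.13). If $k\ge2$, then $\mu\rho>(k-1)\tau$, and so $s^2\ge\frac12(k-1)\tau^2$. In both cases $(k-1)\zeta+6\eta=o(s^2)$. Thus Eqs. (3.14) and (3.15) give

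$$2\gamma\epsilon=H+\tfrac12s^2+s^2/\mu+o(s^2),\qquad\|y-P_{C_0}f\|\ge(1-o(1))s.$$

By Eq. (3.13),

$$2kH\le\rho^2+2(k-1)\rho\tau\le(1+2\mu)\rho^2.$$

If $\mu\le\frac14$, we even have $2kH\le\rho^2$. This is clear for $k=1$, while for $k\ge2$ we have $2kH\le4(k-1)\rho\tau\le4\mu\rho^2$. Therefore $H\le\chi s^2/(2\mu^2)$, where $\chi=1$ for $\mu\le\frac14$ and $\chi=1+2\mu$ otherwise. We conclude that

$$4\mu^2\epsilon\le(\chi+2\mu+\mu^2+o(1))\,s^2,$$

that is, $s/\sqrt\epsilon\ge\kappa(1,\mu)-o(1)$. Q.E.D.

The proposition compares an arbitrary normalized system with a ball, as follows.

**THEOREM 3.16.** *Let $X$ be infinite dimensional, let Eq. (3.1) hold, and let $r\in[r_0,r_1]$ be as in Proposition 3.8. Then, for every $\mu>0$,*

$$\limsup_{\epsilon\to0}\ \Omega(U_\mu,\epsilon)/\sqrt\epsilon\ \ge\ \kappa(r,\mu),$$

*with equality if $C_0=rB$ and $\mu\le r^2/4$. Moreover*

$$\sup_{U\text{ bounded}}\ \limsup_{\epsilon\to0}\ \Omega(U,\epsilon)/\sqrt\epsilon\ \ge\ 2r_0,$$

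*with equality if $C_0=r_0B$.*

*Proof.* For the first inequality, apply Proposition 3.8 with $\mu'<\mu$, use Lemma 3.4, and let $\mu'\to\mu$. The second follows because $\kappa(r,\mu)\to2r$ as $\mu\to\infty$.

For both cases of equality it suffices, by scaling, to show that

$$\Omega(U_\mu,\epsilon)\le\frac{2\mu}{1+\mu}\sqrt\epsilon+O(\epsilon)\qquad\text{when }C_0=B.$$

Here $(1-\epsilon)B\subset C_\epsilon\subset(1+\epsilon)B$. Let $\|f\|\le1+\mu$ and $y=P_{C_\epsilon}f$. If $y=f$, then $\|y-P_Bf\|\le\epsilon$. Otherwise $f=y+du$, where $d>0$, $\|u\|=1$ and $\langle u,y\rangle\ge1-\epsilon$; in particular $d\le\mu+\epsilon$. The component $w$ of $y$ orthogonal to $u$ satisfies $\|w\|^2\le(1+\epsilon)^2-(1-\epsilon)^2=4\epsilon$. Hence

$$y=u+w+O(\epsilon),\qquad P_Bf=\frac{f}{\max\{1,\|f\|\}}=u+\frac w{1+d}+O(\epsilon),$$

and subtraction gives the bound. Q.E.D.

Since a pair involves only finitely many vectors, the lower bound also has a consequence for the finite systems of [5]. We now allow spaces of finite dimension.

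**COROLLARY 3.17.** *Let $R\ge1$, $\mu>0$, $0<\epsilon_0<\frac12$ and $0<c<\inf_{1\le r\le R}\kappa(r,\mu)$. There is an $N$ such that every normalized system in a Hilbert space of dimension at least $N$, with $B\subset C_0\subset RB$, satisfies $\Omega(U_\mu,\epsilon)>c\sqrt\epsilon$ for some $\epsilon$ in $(0,\epsilon_0)$.*

*Proof.* Otherwise there are counterexamples $l_n\colon T_n\to X_n$, with gauges $p_n$ and solution sets $C^n$, such that $\dim X_n\ge n$. Let $X$ be the ultraproduct of the $X_n$ along a free ultrafilter; it is an infinite dimensional Hilbert space. On $T=\prod T_n$ define $l((t_n))=[l_n(t_n)]$.

The gauge of this system is $p([x_n])=\lim p_n(x_n)$, the limit being taken along the ultrafilter. Hence $B\subset C_0\subset RB$. Dividing representatives by $\max\{1,p_n(x_n)\}$, we see that $C_0$ consists of the classes of sequences with $x_n\in C^n$. It follows that $P_{C_0}[f_n]=[P_{C^n}f_n]$.

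Proposition 3.8, with a parameter slightly less than $\mu$, gives an $(\epsilon,\nu)$-pair in $X$ such that

$$\epsilon<\epsilon_0,\qquad\nu+\epsilon R^2<\mu,\qquad\|y-P_{C_0}f\|>c\sqrt\epsilon.$$

After increasing $\epsilon$ slightly, these inequalities still hold and those in Eq. (3.3) are strict. Choose representatives of $y$ and of the indices, and define $f_n$ by the formula in Eq. (3.3). All the inequalities then hold in $X_n$ for some $n$. By Lemma 3.4 that system is not a counterexample. Q.E.D.

Thus, if such systems satisfy $\Omega(U_\mu,\epsilon)\le L\epsilon^\alpha$ on a fixed interval $(0,\epsilon_1)$, for fixed $R$, $\mu$ and $\alpha>\frac12$, then $L$ must tend to infinity with the dimension, however the inequalities are chosen.

It remains to remove the normalization and to localize. Recall that $f_0\in C_0$ is *strongly exposed* by $e$ if every sequence in $C_0$ along which $\langle e,\cdot\rangle$ tends to its supremum converges to $f_0$. Such points exist. Indeed, by Edelstein's theorem [6], a nonempty bounded closed set in Hilbert space has a point $f_0$ farthest from some $q$, and then $\|x-f_0\|^2\le2\langle f_0-q,f_0-x\rangle$ for all $x$ in the set.

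**THEOREM 3.18.** *Let $X$ be infinite dimensional, let the system in Eq. (1.1) satisfy Eq. (1.2), and let $f_0$ be a strongly exposed point of $C_0$. Then every bounded neighborhood $U$ of $f_0$ satisfies*

$$0<\limsup_{\epsilon\to0}\ \Omega(U,\epsilon)/\sqrt\epsilon<\infty.$$

*Proof.* Let $d_0$ be the infimum in Eq. (1.2). For $\epsilon<d_0$, the set $C_\epsilon-\hat x$ lies between the sets $(1\pm\epsilon/d_0)(C_0-\hat x)$. The upper bound therefore follows from Eq. (2.1).

For the lower bound, let $e$ strongly expose $f_0$, and let $f_0+2\delta B\subset U$. Put $z=(1-\theta)f_0+\theta\hat x$, with $\theta\in(0,1)$ so small that

$$\{x\in C_0\mid\langle e,x-z\rangle\ge-\theta\}\subset f_0+\delta B.$$

The numbers $d(t)=a(t)-\langle l(t),z\rangle$ are at least $\theta d_0$. Hence the vectors $l(t)/d(t)$ describe $C_0-z$ in the form of Eq. (3.1), for some $r_0$ and $r_1$. Apply Proposition 3.8 to this system, with the vector $e$ and with $\mu=\delta r_0/2$.

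For large $n$ the point $z+y_n/(1+\epsilon_n)$ lies in the slice displayed above. Since $\|f_n-y_n\|\le\nu_n/r_0\to\delta/2$, we have $z+f_n\in U$ for large $n$. The inequalities altered in Lemma 3.4 satisfy $(1-2\epsilon_n)d(t)<\langle l(t),y_n\rangle$. For large $n$ they therefore have $d(t)\le D$, where $D$ does not depend on $n$ or $t$. Multiplying back by $d(t)$, we obtain a $D\epsilon_n$-perturbation of the original system for which the projection of $z+f_n$ is $z+y_n$. Thus

$$\Omega(U,D\epsilon_n)\ge(\kappa(r,\mu)-o(1))\sqrt{\epsilon_n}.\qquad\text{Q.E.D.}$$

The example in $l^2$ from Section 1 shows that the lower bound can fail for unbounded sets. We close by showing that it depends on the infinite dimension of $X$, and not merely on the need for infinitely many inequalities.

Fix $\frac12<\alpha<1$. Let $C_0$ be the convex hull in $\mathbf R^2$ of the origin and the points $q_j=(2^{-j},2^{-j/\alpha})$, $j\ge0$, described by the unit outer normals of its edges. Put $\delta=\epsilon^\alpha$ and $y=P_{C_\epsilon}f$, and note that $y$ is within $O(\epsilon)$ of a point $(\xi_1,\xi_2)$ of $C_0$. Every edge whose original inequality has slack at most $2\epsilon$ at $y$ passes within $O(\delta)$ of $y$. For $[0,q_0]$, and for $[q_{j+1},q_j]$ with $2^{-j}\ge\delta$, this holds because the boundary turns by at least a constant times $\epsilon/\delta$ at both ends. The other edges lie within $O(\delta)$ of the origin, and for them the condition gives $\xi_1^{1/\alpha}\le\xi_2\le O(\epsilon+\xi_1\epsilon/\delta)$, whence $y=O(\delta)$.

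All the edges just considered therefore meet a boundary arc of length $O(\delta)$ near $y$. The remaining inequalities are inactive in a neighborhood of $y$, so $f-y$ lies in the closed convex cone generated by the normals of these edges. The normals along a short closed arc form a closed convex cone. Hence $f-y$, if it is not zero, is normal to $C_0$ at a point $x$ with $\|x-y\|=O(\delta)$, and then $\|P_{C_0}f-y\|\le2\|x-y\|$. If $f=y$, the error is $O(\epsilon)$. Thus $\Omega(\mathbf R^2,\epsilon)=O(\epsilon^\alpha)$.

In the plane, then, bounded sets with infinitely many essential constraints can have uniform Hölder exponents as close to $1$ as desired. In an infinite dimensional Hilbert space, the best locally uniform exponent of every system satisfying Eq. (1.2) is exactly $\frac12$.
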